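\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Particle approximation of mean-field type control]{Sharp particle approximation of mean-field type control problems with bounded coefficients Lipschitz in total variation}
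\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 49N80, 60H10, 60K35, 91A15}
\keywords{mean-field, particle system, total variation, backward SDEs, chaining, optimal control, zero-sum game}

\begin{abstract}
A planner controls the drifts of $N$ diffusions with independent noises and a common starting point, using actions from a compact Euclidean set. The diffusion coefficient is bounded, uniformly elliptic and Lipschitz in the agent's own path. The drift and the costs are bounded, measurable in that path, Lipschitz in the action, and Lipschitz in total variation in the empirical measure of the current positions. Assuming neither weak continuity nor convexity, we prove that the value is within $CN^{-1/(d+2)}$ of the value of a mean-field type problem with averaged coefficients. The rate is sharp over this class in every dimension $d$. Saddle-points of the corresponding zero-sum game, when they exist, carry over to the particle system at the same rate.
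\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this work we identify the $N$-agent problems that lie behind the control problem and the zero-sum game of mean-field type studied by Djehiche and Hamad\`ene \cite{DH}. Their control problem is to minimize
\begin{equation}\label{intro-J}
J(u)=E^u\left[\int_0^T h(t,x_.,P^u\circ x_t^{-1},u_t)\,dt+g(x_T,P^u\circ x_T^{-1})\right],
\end{equation}
where $P^u$ is the law of the weak solution of
\begin{equation}\label{intro-sde}
dx_t=f(t,x_.,P^u\circ x_t^{-1},u_t)\,dt+\sigma(t,x_.)\,dW^u_t,\qquad x_0=\xi\in\R^d.
\end{equation}
The data $f,h,g$ need only be measurable in the state, and they are Lipschitz in the law for the \emph{total variation} distance. Such a problem is meant to describe a planner who observes $N$ agents
\begin{equation}\label{intro-N}
dX^i_t=f(t,X^i_.,\mu^N_t,u^i_t)\,dt+\sigma(t,X^i_.)\,dW^i_t,\qquad \mu^N_t:=\frac1N\sum_{k=1}^N\delta_{X^k_t},
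\end{equation}
and minimizes their average cost. Let $V^N$ be the planner's value.

An empirical measure is singular with respect to every density. Lipschitz continuity in total variation therefore provides no link between the coefficients in \eqref{intro-sde} and those in \eqref{intro-N}. For \eqref{intro-N} it says only this: the interaction is symmetric, and moving one agent anywhere changes it by $O(1/N)$. As an example, the coefficients may depend on
\begin{equation}\label{cover}
F_N(\mu^N_t):=\text{the volume covered by the balls of volume $1/N$ centred at }X^1_t,\dots,X^N_t .
\end{equation}
This quantity is determined by the distances between neighbouring agents, which the weak limit of $\mu^N_t$ does not record. In general the interaction can be an arbitrary symmetric Borel function with bounded differences, and it is not clear that any mean-field description exists.

We show that one does. It is obtained by replacing each coefficient $\varphi\in\{f,h,g\}$ with its average over independent samples,
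\begin{equation}\label{intro-bar}
\bar\varphi(t,w,\rho,a):=\int\varphi\Big(t,w,\frac1N\sum_{k=1}^N\delta_{y_k},a\Big)\,\rho(dy_1)\cdots\rho(dy_N).
\end{equation}
Let $\bar V^N$ be the value of \eqref{intro-J}--\eqref{intro-sde} with these coefficients. We assume that $f,h,g$ are bounded, and Lipschitz in the action and, for total variation, in the measure; that $\sigma$ is Lipschitz with $\sigma$ and $\sigma^{-1}$ bounded; and that the action set satisfies a covering bound which holds for all compact Euclidean sets. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{intro-main}
\bar V^N-CN^{-1/(d+2)}\le V^N\le \bar V^N+CN^{-1/2}.
\end{equation}
The constant depends only on $d$, $T$ and the constants in these assumptions, so the data may vary with $N$. The upper bound is achieved by giving all agents the same control, each applying it to its own path. Thus observing the whole system is worth at most $CN^{-1/(d+2)}$ to the planner. Under the same assumptions we also prove the following.
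\begin{enumerate}
\item The rate $N^{-1/(d+2)}$ is attained in every dimension, by a terminal cost that depends on $N$ (Theorem \ref{sharp}).
\item If the averaged coefficients converge pointwise, then $V^N$ converges to the value of a problem whose data are Lipschitz in total variation. Every such problem with bounded data arises in this way (Theorem \ref{limit}). In this sense the Lipschitz hypothesis of \cite{DH} characterizes the limits of symmetric systems in which each agent has influence $O(1/N)$.
\item In the zero-sum game, a pair of mean-field controls has the same duality gap in the averaged game and in the $N$-agent game, up to $CN^{-1/(d+2)}$, even if the deviating player observes all agents (Theorem \ref{game}).
\end{enumerate}
It matters that the interaction is through the current positions. For the more general interactions of \cite[Remark 3.2]{DH}, the difference $\bar V^N-V^N$ need not tend to zero (Proposition \ref{fail}).

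The convergence of $V^N$ for data that are continuous in a Wasserstein distance was proved by Lacker \cite{La17} and by Djete, Possama\"i and Tan \cite{DPT}. Rates without convexity were found in \cite{CDJS,DDJ}. Recently Munoz \cite{Mu} obtained the optimal rate, $N^{-1/d}$ for $d\ge3$, for Markovian problems on the torus with costs that are Lipschitz in the $1$-Wasserstein distance. His estimate is uniform in the initial configuration and is not contained in ours. Rates for path-dependent problems are studied in \cite{PD}. Jackson and Lacker \cite{JL} bound the gap between full-information and distributed control for smooth convex costs. Without control, Lacker \cite{La18} proved propagation of chaos for drifts that are Lipschitz in total variation, under an additional continuity assumption in the measure. To our knowledge, even $V^N-\bar V^N\to0$ was not known under bounded differences alone, including for Markovian data.

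The proof of the first inequality in \eqref{intro-main} has two parts. First, during a time $\theta$ a bounded drift can alter the outcome for only a fraction $\sqrt\theta$ of the agents, while the sampling error at the spatial scale $\sqrt\theta$ is $(N\theta^{d/2})^{-1/2}$. The two balance at $N^{-1/(d+2)}$. To this accuracy, and whatever the planner does, the coefficients in \eqref{intro-N} equal their averages \eqref{intro-bar} along a random flow of densities. This plays the role of the replacement lemma for hydrodynamic limits \cite{KOV}.

Second, by duality we compare the cost along that flow with the solution of a backward SDE (BSDE) for a single agent. The data of this BSDE are random and anticipate the noise, so its martingale part is not centred. We approximate the data at a sequence of scales, using the paths of a growing group of agents and noisy copies of the Lagrange multiplier. Coarse approximations carry little information about the noise, and fine ones change the BSDE little. Summing over the scales gives the sharp rate, with no logarithmic loss. The idea of chaining with information in place of covering numbers comes from Asadi, Abbe and Verd\'u \cite{AAV}.

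Section \ref{prelim} collects estimates for one uncontrolled diffusion. Section \ref{particles} treats particle systems with arbitrary bounded drifts. Section \ref{control} contains the results on the control problem, and Section \ref{zerosum} those on the game.

\section{Preliminaries}\label{prelim}

Our assumptions are invariant under translations, so we take $\xi=0$. Let $\Om$ be the space of continuous paths $w:[0,T]\to\R^d$ with $w_0=0$. Let $x$ be the coordinate process and $|w|_t:=\sup_{s\le t}|w_s|$. A function of $(t,w)$, and possibly of other variables, is \emph{non-anticipative} if it is Borel and depends on $w$ only through $w_{\cdot\wedge t}$. We fix $K\ge1$. The letters $C,c$ denote positive constants that depend only on $d,T,K$, and $C_q$ may also depend on $q$. Throughout the paper, $\sigma:[0,T]\times\Om\to\R^{d\times d}$ satisfies
\begin{itemize}
\item[(A1)] $\sigma$ is non-anticipative and $|\sigma(t,w)-\sigma(t,w')|\le K|w-w'|_t$;
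\item[(A2)] $\sigma$ is invertible, $|\sigma|\le K$ and $|\sigma^{-1}|\le K$.
\end{itemize}
Let $P$ be the law of the solution of $dx_t=\sigma(t,x_.)dW_t$, $x_0=0$, and $E$ its expectation. The processes $x$ and $W$ generate the same completed filtration $(\F_t)$. Progressively measurable processes are always taken in non-anticipative versions, and $\mathcal H^2$ is the space of those that are square integrable for $dt\otimes P$.

We write $\|\nu\|:=\sup_{|\psi|\le1}\nu(\psi)$ for the total variation norm and $\Ent$ for relative entropy. We use Pinsker's inequality $\|Q-R\|^2\le2\Ent(Q|R)$ and the entropy inequality
\begin{equation}\label{entropy}
E_Q[G]\le \Ent(Q|R)+\log E_R[e^G].
\end{equation}
We also use McDiarmid's inequality \cite{McD}. If a real function $G$ of at most $N$ independent variables changes by at most $2K/N$ when one of them is changed, then
\begin{equation}\label{mcd}
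\mathrm{Prob}\big(|G-EG|>z\big)\le2e^{-Nz^2/(2K^2)},\qquad z>0.
\end{equation}
Vector-valued functions are treated coordinate by coordinate.

Let $P_{s,w}$ be the law of the solution that coincides with $w$ on $[0,s]$. It is a regular conditional law of $P$ given $\F_s$. The proof of the next lemma iterates the freezing argument of Fournier and Printems \cite{FP}.

\begin{lemma}\label{density}
For $s<t$ and $w\in\Om$, the law of $x_t$ under $P_{s,w}$ has a density bounded by $C(t-s)^{-d/2}$.
\end{lemma}

\begin{proof}
All expectations are under $P_{s,w}$. Let $\gamma_\Sigma$ be the centred Gaussian density with covariance $\Sigma$. Set $\tau_k:=2^{-k}(t-s)$, $s_k:=t-\tau_k$ and
$$
\Sigma_k:=\int_{s_k}^t\sigma\sigma^\dagger(r,x_{\cdot\wedge s_k})\,dr,\qquad q_k(y):=E[\gamma_{\Sigma_k}(y-x_{s_k})],\qquad D_k:=\sup_y q_k(y).
$$
The eigenvalues of $\Sigma_k$ are comparable to $\tau_k$. Hence $D_0\le C(t-s)^{-d/2}$, and $q_k(y)dy$ converges weakly to the law of $x_t$. It suffices to prove that $D_{k+1}\le(1+C\sqrt{\tau_k})D_k$.

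Write $\tau=\tau_k$ and put
$$
\tilde x:=x_{s_k}+\int_{s_k}^{s_{k+1}}\sigma(r,x_{\cdot\wedge s_k})\,dW_r,\qquad \tilde\Sigma:=\int_{s_{k+1}}^t\sigma\sigma^\dagger(r,x_{\cdot\wedge s_k})\,dr .
$$
Conditioning on $\F_{s_k}$ shows that $q_k(y)=E[\gamma_{\tilde\Sigma}(y-\tilde x)]$. By the mean value theorem,
$$
|\gamma_{\Sigma_{k+1}}(y-x_{s_{k+1}})-\gamma_{\tilde\Sigma}(y-\tilde x)|\le C\tau^{-d/2}\Big(1+\frac{|y-x_{s_k}|}{\sqrt\tau}\Big)^{-d-1}R,
$$
where
$$
R:=\Big(\frac{|x_{s_{k+1}}-\tilde x|}{\sqrt\tau}+\frac{|\Sigma_{k+1}-\tilde\Sigma|}{\tau}\Big)\Big(1+\frac{|x_{s_{k+1}}-x_{s_k}|+|\tilde x-x_{s_k}|}{\sqrt\tau}\Big)^{d+1}.
$$
Assumptions (A1), (A2) and the Burkholder--Davis--Gundy inequality give $E[R|\F_{s_k}]\le C\sqrt\tau$. Moreover, $x_{s_k}$ lies in a given cube of side $\sqrt\tau$ with probability at most $C\tau^{d/2}D_k$. Summing over a grid of such cubes, we get $|q_{k+1}(y)-q_k(y)|\le C\sqrt\tau D_k$.
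\end{proof}

For $0\le\theta\le T$, the \emph{prediction of $x_t$ with lag $\theta$} is the measure
$$
p^\theta_t(w):=P_{(t-\theta)^+,w}\circ x_t^{-1}.
$$
Thus $p^0_t=\delta_{x_t}$, while $p^\theta_t=p^T_t=P\circ x_t^{-1}$ is deterministic for $t\le\theta$. We identify absolutely continuous measures with their densities and set
$$
\pi(y):=(1+|y|)^{-d-1},\qquad \|\nu\|_*^2:=\int\frac{\nu(y)^2}{\pi(y)}\,dy,\qquad \omega_t:=(1+|x|_t)^{d+1}.
$$
By the Cauchy--Schwarz inequality, the boundedness of $\sigma$ and Lemma \ref{density},
\begin{equation}\label{weight}
\|\nu\|\le C\|\nu\|_*,\qquad E[\omega_T|\F_t]\le C\omega_t,\qquad \|p^\theta_t\|_*^2\le C\theta^{-d/2}\omega_{t-\theta}\quad(0<\theta<t).
\end{equation}

Let $\D$ be the set of probability densities on $\R^d$, and let $\lambda:=dt+\delta_T$ on $[0,T]$. We denote by $\|\cdot\|_\lambda$ the norm of the separable Banach space $\mathbb B:=L^2(\lambda;L^1(\R^d))$. A \emph{flow} is an element of $\mathbb B$ with values in $\D$. For a bounded Borel function $\phi$ on $[0,T]\times\R^d$ we write $\langle\phi,\nu\rangle:=\int\nu_t(\phi_t)\lambda(dt)$.

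Let $\mathcal L$ be the convex hull of the Girsanov densities $\mathcal E_T(\int_0^\cdot\beta\,dW)$ with $|\beta|\le K^2$. It is bounded in $L^2(P)$. For $L\in\mathcal L$, let $\rho[L]$ be the flow of the marginals of $L\cdot P$.

\begin{lemma}\label{compact}
The set $\mathcal R:=\{\rho[L]:L\in\mathcal L\}$ is relatively compact in $\mathbb B$. If $L^n,L\in\mathcal L$ and $L^n\to L$ weakly in $L^2(P)$, then $\rho[L^n]\to\rho[L]$ in $\mathbb B$.
\end{lemma}

\begin{proof}
Let $L_t:=E[L|\F_t]$ and $\theta>0$. The measure $E[Lp^\theta_t]$ is the law of $x_t$ under $L_{(t-\theta)^+}\cdot P$. Therefore
$$
\|\rho_t[L]-E[Lp^\theta_t]\|\le E|L_t-L_{(t-\theta)^+}|\le C\sqrt\theta .
$$
The linear map $L\mapsto(E[Lp^\theta_t])_t$ is compact from $L^2(P)$ to $\mathbb B$. Indeed, its restriction to $t\le\theta$ has rank one. By \eqref{weight}, its restriction to $t>\theta$ is Hilbert--Schmidt for the stronger norm $(\int\|\nu_t\|_*^2\lambda(dt))^{1/2}$. Both claims follow by letting $\theta\to0$.
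\end{proof}

\section{Particle systems with bounded drifts}\label{particles}

Let $\M_N$ be the set of measures $\mu_\by:=\frac1N\sum_k\delta_{y_k}$, $\by\in(\R^d)^N$. A function on $\M_N$ is called Borel if it is Borel in $\by$. It is $K$-Lipschitz for $\|\cdot\|$ if and only if it changes by at most $2K/N$ when one $y_k$ is changed. For such a function $F$, we set
\begin{equation}\label{bar}
\bar F(\rho):=\int F(\mu_\by)\,\rho^{\otimes N}(d\by),\qquad\rho\in\D .
\end{equation}
Replacing one factor $\rho$ by $\rho'$ changes this integral by at most $\frac KN\|\rho-\rho'\|$. Hence $\bar F$ is also $K$-Lipschitz.

Part (b) of the next lemma compares a randomly permuted product measure with an i.i.d.\ law. Han and Niles-Weed \cite{HN} study this question for the $\chi^2$ divergence. For functions with bounded differences an elementary argument is enough.

\begin{lemma}\label{sample}
Let $\nu_1,\dots,\nu_N\in\D$ have mean $\bar\nu$, and let $s_q:=(\frac1N\sum_i\|\nu_i\|_*^q)^{1/q}$, $q\ge2$.
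\begin{itemize}
\item[(a)] If $S$ is a uniformly chosen subset of $\{1,\dots,N\}$ of size $n$, then
$$
E\Big\|\frac1n\sum_{i\in S}\nu_i-\bar\nu\Big\|^q\le C_q\,s_q^q\,n^{-q/2}.
$$
\item[(b)] If $F$ is Borel and $K$-Lipschitz on $\M_N$, then
$$
\Big|\int F(\mu_\by)\prod_i\nu_i(dy_i)-\bar F(\bar\nu)\Big|\le Cs_2N^{-1/2}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Draw independent uniform indices $i_1,i_2,\dots$ and let $S$ consist of the first $n$ distinct values. By symmetry, $\frac1n\sum_{i\in S}\nu_i=E[\frac1n\sum_{k\le n}\nu_{i_k}|S]$. Jensen's inequality thus reduces the claim to sampling with replacement, as in \cite{Ho}. That case is the Marcinkiewicz--Zygmund inequality for the Hilbert norm $\|\cdot\|_*$.

(b) Let $(i_1,\dots,i_N)$ be a uniform random permutation. Let $I_k$ be the expected integral of $F(\mu_\by)$ against $\nu_{i_1}\otimes\dots\otimes\nu_{i_k}\otimes\bar\nu^{\otimes(N-k)}$. By symmetry, we must bound $|I_N-I_0|$. We have $I_k-I_{k-1}=E[(\nu_{i_k}-\bar\nu)(\psi)]$, where the function $\psi$ depends only on $i_1,\dots,i_{k-1}$ and has oscillation at most $2K/N$. Given these indices, the mean of $\nu_{i_k}$ is the average of the $\nu_i$ over the remaining ones. These form a uniform subset of size $N-k+1$. By (a), $|I_k-I_{k-1}|\le Cs_2N^{-1}(N-k+1)^{-1/2}$, and we sum over $k$.
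\end{proof}

On $\Om^N$, let $\bX=(X^1,\dots,X^N)$ be the coordinates and $\bP:=P^{\otimes N}$. Let $(\F^N_t)$ be the completed filtration of $\bX$, and $B^i$ the Brownian motion that drives $X^i$ under $\bP$. In the rest of this section, $\beta^1,\dots,\beta^N$ are arbitrary non-anticipative functions of $(t,\bX)$ with $|\beta^i|\le K^2$, and
\begin{equation}\label{Q}
d\bQ:=\mathcal E_T\Big(\sum_{i}\int_0^\cdot\beta^i\,dB^i\Big)d\bP,\qquad W^i:=B^i-\int_0^\cdot\beta^i_s\,ds.
\end{equation}
We write $\bE$ for the expectation under $\bQ$, and $[G]_q:=(\bE|G|^q)^{1/q}$. Under $\bQ$ the $W^i$ are independent Brownian motions, and
\begin{equation}\label{Qbounds}
\Ent(\bQ|\bP)\le CN,\qquad[\omega_T(X^i)]_q\le C_q .
\end{equation}

\begin{lemma}\label{change}
\begin{itemize}
\item[(a)] Let $\tau=(t-\theta)^+$, $M\ge1$ and $q\ge2$. If $G\ge0$ is $\F^N_t$-measurable and $\bP(G>z|\F^N_\tau)\le Me^{-cNz^2}$ for all $z>0$, then
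$$
[G]_q\le C_q\Big(\theta+\frac{1+\log M}N\Big)^{1/2}.
$$
\item[(b)] For $S\subset\{1,\dots,N\}$, define $\bQ^S$ by \eqref{Q} with the sum restricted to $i\notin S$. Under $\bQ^S$, the paths $(X^i)_{i\in S}$ are independent with law $P$. Conditionally on them, $(W^i)_{i\notin S}$ is a Brownian motion in the filtration of the remaining paths. Moreover,
$$
\Ent(\bQ|\bQ^S)\le C|S|,\qquad E_{\bQ^S}\big[(d\bQ/d\bQ^S)^2\big]\le e^{C|S|}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\F^N_\tau$, the Girsanov density over $[\tau,t]$ has second moment at most $e^{K^4N\theta}$. By the Cauchy--Schwarz inequality, $\bQ(G>z)^2\le Me^{K^4N\theta-cNz^2}$. Integrate this bound, together with $\bQ(G>z)\le1$, against $z^{q-1}dz$.

(b) When $(X^i)_{i\in S}$ is fixed, the $\beta^i$, $i\notin S$, are bounded non-anticipative functions of the remaining paths. Girsanov's theorem applied to those paths gives the first two claims. The bounds follow from $d\bQ/d\bQ^S=\mathcal E_T(\sum_{i\in S}\int_0^\cdot\beta^idB^i)$.
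\end{proof}

We now fix the scales. Let $N\ge2$ and
$$
\e:=N^{-1/(d+2)},\qquad r_j:=2^{-j},\qquad\theta_j:=Tr_j^2,\qquad n_j:=r_j^{-(d+2)}.
$$
Let $m$ be the largest integer with $n_m\le N/2$. Then
\begin{equation}\label{scales}
\theta_j^{-d/2}/n_j=T^{-d/2}r_j^2,\qquad \e\le r_m\le C\e .
\end{equation}
Define the random flows
$$
\varrho^j_t:=\frac1N\sum_{i=1}^Np^{\theta_j}_t(X^i),\qquad\varrho:=\varrho^m .
$$
The next result says that, whatever the drifts, the configuration at time $t$ behaves like an i.i.d.\ sample from $\varrho_t$ for all statistics with bounded differences.

\begin{proposition}[Local equilibrium]\label{local}
Let $0<t\le T$ and $q\ge2$.
\begin{itemize}
\item[(a)] For $1\le j\le m$, $\big[\,\|\varrho^j_t-\varrho^{j-1}_t\|\,\big]_q\le C_qr_j$.
\item[(b)] Let $F_1,\dots,F_M$ be Borel functions of $(w_{\cdot\wedge t},\mu)\in\Om\times\M_N$ which are $K$-Lipschitz in $\mu$, and let $\log M\le K\e^{-d}$. Then, for every $i$,
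$$
\Big[\max_{l\le M}|F_l(X^i,\mu^N_t)-\bar F_l(X^i,\varrho_t)|\Big]_q\le C_q\e .
$$
\end{itemize}
\end{proposition}

\begin{proof}
Put $\bar\omega:=\frac1N\sum_k\omega_T(X^k)$. By \eqref{Qbounds}, $[\bar\omega]_q\le C_q$.

(a) Let $G:=\|\varrho^j_t-\varrho^{j-1}_t\|$. We may assume $t>\theta_j$, since otherwise $G=0$. Let $\tau:=(t-\theta_{j-1})^+$. Under $\bP$ and given $\F^N_\tau$, the densities $p^{\theta_j}_t(X^k)$ are independent with means $p^{\theta_{j-1}}_t(X^k)$. Computing the variance for $\|\cdot\|_*$ and using \eqref{weight} and \eqref{scales}, we find
$$
E_\bP[G|\F^N_\tau]\le C(\theta_j^{-d/2}\bar\omega/N)^{1/2}\le Cr_j\bar\omega^{1/2}.
$$
Changing one path after time $\tau$ changes $G$ by at most $2/N$. By \eqref{mcd} and Lemma \ref{change}(a), $[G-E_\bP[G|\F^N_\tau]]_q\le C_qr_j$.

(b) Let $\tau:=(t-\theta_m)^+$, $\nu_k:=p^{\theta_m}_t(X^k)$ and $\tilde F_l:=\int F_l(X^i,\mu_\by)\prod_k\nu_k(dy_k)$. Under $\bP$, given $\F^N_\tau$ and $X^i$, the positions $X^k_t$, $k\ne i$, are independent with laws $\nu_k$. The conditional mean of $F_l(X^i,\mu^N_t)$ is therefore within $2K/N$ of $\tilde F_l$. We apply \eqref{mcd}, a union bound and Lemma \ref{change}(a). As $N^{-1}\log M\le K\e^2$, this gives
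$$
\Big[\max_l|F_l(X^i,\mu^N_t)-\tilde F_l|\Big]_q\le C_q\e .
$$
If $t\le\theta_m$, all the $\nu_k$ equal $\varrho_t$, and $\tilde F_l=\bar F_l(X^i,\varrho_t)$. Otherwise, Lemma \ref{sample}(b) and \eqref{weight} give $|\tilde F_l-\bar F_l(X^i,\varrho_t)|\le C\e\bar\omega^{1/2}$ for all $l$.
\end{proof}

We also need to evaluate single-agent functionals along the system. For a nonnegative non-anticipative process $k$ on $\Om$ and a number $\alpha>0$, we write
$$
k\preceq\alpha\qquad\text{if}\qquad E\Big[\int_t^Tk_s\,ds\,\Big|\,\F_t\Big]\le\alpha\,\omega_t\quad\text{for all }t\le T.
$$
We call $\bX':=(X^1,\dots,X^{n_m})$ the \emph{pilot group}. The symbol $\av$ denotes the arithmetic mean over $i\in I:=\{n_m+1,\dots,N\}$. Note that $|I|\ge N/2$.

\begin{lemma}\label{transfer}
\begin{itemize}
\item[(a)] If $k\preceq\alpha$, then $\bE\int_0^Tk_s(X^i)ds\le C\alpha$ for every $i$.
\item[(b)] Suppose that $k$ and a number $\Lambda>0$ depend measurably on $\bX'$, and that $k\preceq\Lambda^2$ for each value of $\bX'$. Then
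$$
\bE\av\Big(\int_0^Tk_s(X^i)\,ds\Big)^{7/8}\le C[\Lambda]_{28}^{7/4}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $k\preceq\alpha$ and $R:=(2\alpha)^{-1}\int_0^Tk_s\omega_s^{-1}ds$. Since $\omega$ is nondecreasing, $E[\int_t^Tk_s\omega_s^{-1}ds|\F_t]\le\alpha$. Writing $R^n$ as an iterated integral gives $ER^n\le n!\,2^{-n}$ (Khasminskii's argument). Hence
$$
Ee^R\le2,\qquad\int_0^Tk_s\,ds\le2\alpha\,\omega_TR .
$$
In particular, $\int_0^Tk\,ds$ has norm at most $C\alpha$ in $L^2(P)$. Lemma \ref{change}(b) with $S=\{i\}$ and the Cauchy--Schwarz inequality give (a).

For (b), take $\alpha=\Lambda^2$. Under $\bP$ and given $\bX'$, the $R(X^i)$, $i\in I$, are independent. By \eqref{entropy} and \eqref{Qbounds}, $\bE\sum_{i\in I}R(X^i)\le CN$. By H\"older's inequality, the left side in (b) is at most
$$
C\big(\bE\av R(X^i)\big)^{7/8}\big(\bE\av\Lambda^{14}\omega_T(X^i)^7\big)^{1/8}\le C[\Lambda]_{28}^{7/4}.
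$$
\end{proof}

\section{Optimal control of the particle system}\label{control}

Let $(U,d_U)$ be a compact metric space. Let $f$ and $h$ be functions on $[0,T]\times\Om\times\M_N\times U$ with values in $\R^d$ and $\R$, and let $g$ be a real function on $\Om\times\M_N$. We assume the following.
\begin{itemize}
\item[(B1)] For $0<r\le1$, $U$ is covered by at most $\exp(Kr^{-d})$ balls of radius $r$.
\item[(B2)] $f$ and $h$ are non-anticipative, $g$ is Borel, and all three are bounded by $K$.
\item[(B3)] For $\varphi\in\{f,h,g\}$ and all values of the arguments,
$$
|\varphi(t,w,\mu,a)-\varphi(t,w,\mu',a')|\le K\big(\|\mu-\mu'\|+d_U(a,a')\big).
$$
\end{itemize}
When $\varphi=g$, it is understood that $t=T$ and that there is no action. Every compact subset of a Euclidean space satisfies (B1) for some $K$. We set $b:=\sigma^{-1}f$.

A \emph{centralized control} is a non-anticipative map $\bu=(u^1,\dots,u^N)$ from $[0,T]\times\Om^N$ to $U^N$. It defines a measure $\bQ$ through \eqref{Q}, with $\beta^i_t:=b(t,X^i,\mu^N_t,u^i_t)$, and \eqref{intro-N} holds under $\bQ$. The planner's cost and value are
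$$
J^N(\bu):=\frac1N\sum_{i=1}^N\bE\Big[\int_0^Th(t,X^i,\mu^N_t,u^i_t)\,dt+g(X^i,\mu^N_T)\Big],\qquad V^N:=\inf_\bu J^N(\bu).
$$

Let $\U$ be the set of non-anticipative maps from $[0,T]\times\Om$ to $U$. Each $u\in\U$ defines the \emph{distributed control} $u^\otimes:=(u(X^1),\dots,u(X^N))$.

The averages $\bar f,\bar h,\bar g$ defined by \eqref{bar} satisfy (B2) and (B3) with $\D$ in place of $\M_N$. By \cite[Theorem 3.1]{DH}, for each $u\in\U$ there is a unique probability $P^u$, with flow of marginals $\rho^u$, such that
$$
dP^u=\mathcal E_T\Big(\int_0^\cdot\bar b(t,x,\rho^u_t,u_t)\,dW_t\Big)dP .
$$
(The contraction argument given there can be run among the measures that are absolutely continuous with respect to $P$. Their marginals lie in $\D$ for $t>0$.) The averaged problem of mean-field type is
$$
\bar J^N(u):=E^u\Big[\int_0^T\bar h(t,x,\rho^u_t,u_t)\,dt+\bar g(x,\rho^u_T)\Big],\qquad\bar V^N:=\inf_{u\in\U}\bar J^N(u).
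$$

\begin{theorem}[Mean-field approximation]\label{main}
Assume (A1), (A2) and (B1)--(B3). There is a constant $C=C(d,T,K)$ such that the following hold for every $N$, with $\e=N^{-1/(d+2)}$.
\begin{itemize}
\item[(i)] For every $u\in\U$, $|J^N(u^\otimes)-\bar J^N(u)|\le CN^{-1/2}$.
\item[(ii)] $\bar V^N-C\e\le V^N\le\bar V^N+CN^{-1/2}$.
\item[(iii)] Let $J^N(\bu)\le V^N+\eta$. There is a countably valued random element $\hat u=\hat u(\bX)$ of $\U$ such that $\bE\,\bar J^N(\hat u)\le\bar V^N+\eta+C\e$ and, for every Borel $1$-Lipschitz function $F$ on $\M_N$,
$$
\int\bE\,\big|F(\mu^N_t)-\bar F(\rho^{\hat u}_t)\big|\,\lambda(dt)\le C(\eta+\e).
$$
\end{itemize}
\end{theorem}

Part (iii) says that a nearly optimal system behaves like a mixture of nearly optimal mean-field systems, even for microscopic statistics such as \eqref{cover}. The proof occupies the next three subsections.

\subsection{Distributed controls}
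Part (i) follows from the relative entropy method; compare \cite{JW,La18}.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\bQ$ correspond to $u^\otimes$, let $\mathbf R:=(P^u)^{\otimes N}$, and let $\Ent_t$ be the entropy of $\bQ$ relative to $\mathbf R$ on $\F^N_t$. For $\varphi\in\{b,h,g\}$, put
$$
\Delta^i_t\varphi:=\varphi(t,X^i,\mu^N_t,u_t(X^i))-\bar\varphi(t,X^i,\rho^u_t,u_t(X^i)).
$$
Under $\mathbf R$ and given $X^i$, the mean of $\Delta^i_t\varphi$ has modulus at most $C/N$. By \eqref{mcd}, $E_{\mathbf R}\exp(cN|\Delta^i_t\varphi|^2)\le C$. Then \eqref{entropy} gives
\begin{equation}\label{easy}
N\,\bE|\Delta^i_t\varphi|^2\le C(1+\Ent_t).
\end{equation}
By Girsanov's theorem, $\Ent_t=\frac12\sum_i\int_0^t\bE|\Delta^i_sb|^2ds$. Gronwall's lemma yields $\Ent_T\le C$.

By \eqref{easy}, we may now replace $h,g$ in $J^N(u^\otimes)$ by $\bar h,\bar g$ evaluated along $\rho^u$, at a cost $CN^{-1/2}$. We obtain $\bE[G]$, where, under $\mathbf R$, $G$ is an average of $N$ bounded i.i.d.\ variables with mean $\bar J^N(u)$. One more use of \eqref{mcd} and \eqref{entropy} gives $N\bE|G-\bar J^N(u)|^2\le C$.
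\end{proof}

\subsection{Duality and a family of BSDEs}
For a flow $\rho$ and $u\in\U$, let $P^{u,\rho}$ be the measure with density $\mathcal E_T(\int_0^\cdot\bar b(t,x,\rho_t,u_t)dW_t)$. Let $\rho^{u,\rho}$ be its flow of marginals, and set
$$
J(u;\rho):=E^{u,\rho}\Big[\int_0^T\bar h(t,x,\rho_t,u_t)\,dt+\bar g(x,\rho_T)\Big].
$$
Let $D_t$ be the total variation distance between $P^u$ and $P^{u,\rho}$ on $\F_t$. By Pinsker's inequality,
$$
D_t^2\le C\int_0^t\|\rho^u_s-\rho_s\|^2ds\le C\int_0^t\big(D_s^2+\|\rho^{u,\rho}_s-\rho_s\|^2\big)ds .
$$
Hence $D_T+\|\rho^u-\rho\|_\lambda\le C\|\rho^{u,\rho}-\rho\|_\lambda$, and there is a constant $C_0=C_0(d,T,K)$ such that
\begin{equation}\label{penalty}
\bar J^N(u)+\|\rho^u-\rho\|_\lambda\le J(u;\rho)+C_0\|\rho^{u,\rho}-\rho\|_\lambda .
\end{equation}

Let $\K$ be the convex set of bounded Borel functions $\phi$ on $[0,T]\times\R^d$ such that $|\phi_t(y)|\le\alpha_t$ for some Borel $\alpha$ with $\int\alpha^2d\lambda\le C_0^2$. If $\nu$ is a difference of two flows, then $\sup_{\phi\in\K}\langle\phi,\nu\rangle=C_0\|\nu\|_\lambda$. For $\phi\in\K$, define
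$$
\Psi(\rho):=\inf_{u\in\U}\big\{\bar J^N(u)+\|\rho^u-\rho\|_\lambda\big\},\qquad D(\rho,\phi):=\inf_{u\in\U}\big\{J(u;\rho)+\langle\phi,\rho^{u,\rho}-\rho\rangle\big\}.
$$
Both functions are bounded by $C$, and $\Psi\ge\bar V^N$. Moreover, $\Psi$ is $1$-Lipschitz, and $D(\cdot,\phi)$ is $C$-Lipschitz by Pinsker's inequality.

\begin{proposition}[Duality]\label{dual}
For every flow $\rho$, $\Psi(\rho)\le\sup_{\phi\in\K}D(\rho,\phi)$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the closure of $\{(\rho^{u,\rho},J(u;\rho)):u\in\U\}$ in $\mathbb B\times\R$. It is compact by Lemma \ref{compact}. We show that it is convex.

Let $u,u'\in\U$, and let $L,L'$ be the densities of $P^{u,\rho},P^{u',\rho}$. Let $A_n$ be the event that the first coordinate of $W_{1/n}$ is positive. Define $u^n:=u'$ on $(1/n,T]\times A_n^c$ and $u^n:=u$ elsewhere. The corresponding density $L^n$ satisfies $L^n-(1_{A_n}L+1_{A_n^c}L')\to0$ in $L^2(P)$. Since $A_n$ is independent of the increments of $W$ after time $1/n$, we have $1_{A_n}\to\frac12$ weakly-$*$ in $L^\infty(P)$. It follows that $L^n\to\frac12(L+L')$ weakly in $L^2(P)$, and that $J(u^n;\rho)\to\frac12(J(u;\rho)+J(u';\rho))$. By Lemma \ref{compact}, the closed set $\mathcal S$ is stable under midpoints, hence convex.

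The function $(\nu,z,\phi)\mapsto z+\langle\phi,\nu-\rho\rangle$ on $\mathcal S\times\K$ is affine and continuous in $(\nu,z)$, and also in $\phi$ for the uniform norm. As $\mathcal S$ is compact, Sion's minimax theorem \cite{Si} gives
$$
\sup_{\phi\in\K}D(\rho,\phi)=\min_{(\nu,z)\in\mathcal S}\big\{z+C_0\|\nu-\rho\|_\lambda\big\}.
$$
The right side is at least $\Psi(\rho)$ by \eqref{penalty}.
\end{proof}

For a bounded Borel $\phi$ and $\theta\in[0,T]$, define $\zeta[\theta,\phi]\in\mathcal H^2$ by the martingale representation
\begin{equation}\label{zeta}
\langle\phi,p^\theta(x)\rangle=\langle\phi,p^T\rangle+\int_0^T\zeta_s[\theta,\phi]\,dW_s .
\end{equation}
This process is linear in $\phi$ and vanishes for $\theta=T$. It depends only on the class of $\phi$ in the Hilbert space $\mathbb H:=L^2(\lambda(dt)\,\pi(y)dy)$. Note that $|\phi|_{\mathbb H}\le C$ for $\phi\in\K$.

\begin{lemma}\label{zetalemma}
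\begin{itemize}
\item[(a)] Let $\phi\in\K$, $0<\theta\le T$ and $0\le\theta'\le\theta$. Then $|\zeta[\theta,\phi]|^2\preceq C$, and there is a process $\kappa\preceq C\theta$ such that
$$
\Big(\int_t^T|\zeta_s[\theta,\phi]-\zeta_s[\theta',\phi]|\,ds\Big)^2\le\int_t^T\kappa_s\,ds,\qquad t\le T.
$$
\item[(b)] If $e_1,\dots,e_M$ are bounded and orthonormal in $\mathbb H$, and $\theta>0$, then
$$
\sum_{l=1}^M|\zeta[\theta,e_l]|^2\preceq C\theta^{-d/2}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
The quantity $E[\int_t^T|\zeta_s[\theta,\phi]|^2ds|\F_t]$ is the conditional variance of $\langle\phi,p^\theta\rangle$ given $\F_t$. For $\phi\in\K$ this variable is bounded by $C$, which gives the first claim of (a).

Write $\phi_v(x_v)=E\phi_v(x_v)+\int_0^Tz^v_sdW_s$, with $z$ jointly measurable. Then $E[\int_t^T|z^v_s|^2ds|\F_t]\le\alpha_v^2$. By the stochastic Fubini theorem,
$$
\zeta_s[\theta,\phi]=\int1_{\{v>s+\theta\}}\,z^v_s\,\lambda(dv).
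$$
The set $\{(s,v):v-\theta\le s<v\}$ has $ds\otimes\lambda$-measure at most $(T+1)\theta$. By the Cauchy--Schwarz inequality, we may take $\kappa_s:=(T+1)\theta\int|z^v_s|^2\lambda(dv)$.

For (b), the times $v\le\theta$ contribute only a constant to $\langle e_l,p^\theta\rangle$. By Bessel's inequality and \eqref{weight}, the sum of the conditional variances is at most
$$
E\Big[\int_{(\theta,T]}\|p^\theta_v\|_*^2\,\lambda(dv)\,\Big|\,\F_t\Big]\le C\theta^{-d/2}\omega_t .
$$
\end{proof}

We introduce the Hamiltonian
$$
H(t,w,\nu,z):=\min_{a\in U}\big\{\bar h(t,w,\nu,a)+z\cdot\bar b(t,w,\nu,a)\big\}.
$$
It satisfies $|H(t,w,\nu,0)|\le K$ and
\begin{equation}\label{Hlip}
|H(t,w,\nu,z)-H(t,w,\nu',z')|\le C(1+|z|)\|\nu-\nu'\|+C|z-z'|.
\end{equation}
For a flow $\rho$ and $\zeta\in\mathcal H^2$, let $(Y,Z)$ be the square integrable solution of
\begin{equation}\label{bsde}
Y_t=\bar g(x,\rho_T)+\int_t^TH(s,x,\rho_s,Z_s+\zeta_s)\,ds-\int_t^TZ_s\,dW_s .
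\end{equation}
Let $(Y',Z')$ correspond to $(\rho',\zeta')$, and put
$$
\chi_s:=H(s,x,\rho_s,Z_s+\zeta_s)-H(s,x,\rho'_s,Z_s+\zeta'_s).
$$
The standard estimates for BSDEs with Lipschitz drivers \cite[Chapter 4]{Zh}, in conditional form, read
\begin{gather}
E\Big[\int_t^T|Z_s|^2ds\Big|\F_t\Big]\le C+CE\Big[\int_t^T|\zeta_s|^2ds\Big|\F_t\Big],\label{apriori}\\
|Y_t-Y'_t|^2+E\Big[\int_t^T|Z_s-Z'_s|^2ds\Big|\F_t\Big]\le C\|\rho_T-\rho'_T\|^2+CE\Big[\Big(\int_t^T|\chi_s|ds\Big)^2\Big|\F_t\Big].\label{stab}
\end{gather}

\begin{proposition}\label{Dbsde}
Let $\phi\in\K$ and $0<\theta\le T$, and let $Y$ solve \eqref{bsde} with $\zeta=\zeta[\theta,\phi]$. Then
$$
D(\rho,\phi)\le Y_0+\langle\phi,p^T-\rho\rangle+C\sqrt\theta .
$$
\end{proposition}

\begin{proof}
Let $(Y',Z')$ solve \eqref{bsde} with the same flow and $\zeta':=\zeta[0,\phi]$. Write $\bar h^u_s,\bar b^u_s$ for the coefficients evaluated at $(s,x,\rho_s,u_s)$. By \eqref{zeta}, \eqref{bsde} and Girsanov's theorem,
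$$
J(u;\rho)+\langle\phi,\rho^{u,\rho}-p^T\rangle-Y'_0=E^{u,\rho}\int_0^T\big\{\bar h^u_s+(Z'_s+\zeta'_s)\cdot\bar b^u_s-H(s,x,\rho_s,Z'_s+\zeta'_s)\big\}ds .
$$
As in \cite{HL}, a measurable selection of a minimizer in $H$ gives a control for which the right side vanishes. Hence $D(\rho,\phi)\le Y'_0+\langle\phi,p^T-\rho\rangle$. Finally, $|Y_0-Y'_0|\le C\sqrt\theta$ by \eqref{stab} and Lemma \ref{zetalemma}(a).
\end{proof}

\subsection{Centralized controls}

\begin{proposition}\label{hard}
For $N\ge2$ and every centralized control $\bu$, we have $\bE\,\Psi(\varrho)\le J^N(\bu)+C\e$.
\end{proposition}

\begin{proof}
Both $\Psi$ and $J^N$ are bounded, so we may assume that $m\ge1$.

\medskip\noindent\emph{Step 1. Labelling the agents.} Define
$$
\rho^j_t:=\frac1{n_j}\sum_{i\le n_j}p^{\theta_j}_t(X^i)\quad(0\le j\le m),\qquad\rho^I_t:=\av p^{\theta_m}_t(X^i),
$$
$$
\Lambda_j:=r_j+\|\rho^j-\rho^{j-1}\|_\lambda,\qquad\Lambda_*:=\|\rho^m-\varrho\|_\lambda+\|\rho^I-\varrho\|_\lambda .
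$$
Let $c_i$ be the expected cost of agent $i$. We claim that the agents can be labelled so that
\begin{equation}\label{label}
|\av c_i-J^N(\bu)|+[\Lambda_*]_3+\sum_{j=1}^m(n_j/N)^{3/7}[\Lambda_j]_{28}\le C\e .
\end{equation}
To see this, relabel them by an independent uniform permutation. This does not change the flows $\varrho^j$. By Lemma \ref{sample}(a), \eqref{weight} and \eqref{scales}, the variables $\|\rho^j_t-\varrho^j_t\|$ and $\|\rho^I_t-\varrho_t\|$ have $L^q$ norms at most $C_qr_j$ and $C_q\e$. (They vanish for $t\le\theta_j$ and $t\le\theta_m$, respectively.) Together with Proposition \ref{local}(a) and the inequalities of Minkowski and Jensen, this bounds the mean of the left side of \eqref{label} over all permutations by
$$
CN^{-1/2}+C\e+C\sum_{j\le m}(n_j/N)^{3/7}r_j .
$$
The terms of the last sum grow geometrically, because $3(d+2)/7>1$. The sum is therefore at most $Cr_m$. We fix a labelling that satisfies \eqref{label}.

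\medskip\noindent\emph{Step 2. The multiplier and its noisy copies.} By Proposition \ref{dual}, the open sets $\{\rho:D(\rho,\phi)>\Psi(\rho)-\e\}$, $\phi\in\K$, cover the separable space of flows. Countably many of them suffice, and $D$ and $\Psi$ are bounded. Hence there is a finitely valued Borel function $\phi$ of $\rho^m$, with values in $\K$, such that
\begin{equation}\label{choice}
\bE\,\Psi(\rho^m)\le\bE\,D(\rho^m,\phi)+2\e .
\end{equation}
Both $\rho^m$ and $\phi$ are functions of the pilot group $\bX'$. Let $e_1,\dots,e_M$ be an orthonormal basis of the span in $\mathbb H$ of the values of $\phi$. No constant below depends on $M$.

Enlarge the probability space by independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_{m-1}$ in this span, independent of $\bX$, and put $\Gamma_0=\Gamma_m=0$. We keep the symbol $\bE$ for the full expectation, and write $E_\Gamma$ for integration over the $\Gamma_j$ only. Set
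$$
\phi^j:=\phi+n_j^{-1/2}\Gamma_j,\qquad\zeta^j:=\zeta[\theta_j,\phi^j]=\zeta[\theta_j,\phi]+\gamma^j,\qquad\gamma^j:=n_j^{-1/2}\zeta[\theta_j,\Gamma_j].
$$
For each value of $(\rho^j,\phi^j)$, let $(Y^j,Z^j)$ solve \eqref{bsde} on $(\Om,P)$ with data $(\rho^j,\zeta^j)$. Since $\rho^0=p^T$ and $\zeta^0=0$, the process $Z^0$ involves no random parameter.

We will evaluate these processes at $X^i$, $i\in I$. This is legitimate for the following reasons. By \eqref{stab}, the solution depends continuously on $(\rho^j,\phi^j)$, so it has a jointly measurable version. Equations \eqref{zeta} and \eqref{bsde} then define the integrals against $dB^i$ as jointly measurable functions, and we put $dW^i=dB^i-\beta^i_sds$. Finally, $\bQ\ll\bP$, and under $\bP$ the path $X^i$ is independent of $(\bX',\Gamma)$. So a relation that holds $P$-a.s.\ for each value of the parameters holds almost surely after the substitution.

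\medskip\noindent\emph{Step 3. Verification.} Let $\hat Z:=Z^m+\zeta^m$ and $i\in I$. Combine \eqref{zeta} and \eqref{bsde} at $X^i$, and bound the minimum in $H$ by its value at $u^i_s$. This gives
\begin{align}
Y^m_0+\langle\phi,p^T-\rho^m\rangle\le{}&\bar g(X^i,\rho^m_T)+\int_0^T\bar h(s,X^i,\rho^m_s,u^i_s)\,ds+\langle\phi,p^{\theta_m}(X^i)-\rho^m\rangle\notag\\
&+\int_0^T\hat Z_s(X^i)\cdot\big(\bar b(s,X^i,\rho^m_s,u^i_s)-\beta^i_s\big)\,ds\label{verif}\\
&-\int_0^T\zeta^m_s(X^i)\,dW^i_s-\int_0^TZ^m_s(X^i)\,dW^i_s .\notag
\end{align}
We apply $\bE\av$ to this inequality. Proposition \ref{local}(b), used on an $\e$-net of $U$, and (B3) give
\begin{equation}\label{replace}
\Big[\sup_{a\in U}|\varphi(t,X^i,\mu^N_t,a)-\bar\varphi(t,X^i,\varrho_t,a)|\Big]_3\le C\e,\qquad\varphi\in\{b,h,g\}.
\end{equation}
By \eqref{replace} and \eqref{label}, the first line on the right of \eqref{verif} contributes at most $J^N(\bu)+C\e$.

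For the second line, Lemma \ref{zetalemma}(a) and \eqref{apriori} give $|\hat Z|^2\preceq C$. By Lemma \ref{transfer}(b), $\bE\av(\int_0^T|\hat Z_s(X^i)|^2ds)^{7/8}\le C$. Apply the Cauchy--Schwarz inequality in time, and then H\"older's inequality with exponents $7/4$ and $7/3$. By \eqref{replace} and \eqref{label}, the contribution is at most $C\e$.

In the third line, $\av\int_0^T\zeta^m(X^i)dW^i=\sum_l(\phi,e_l)_{\mathbb H}\,G_l$, where the variables $G_l:=\av\int_0^T\zeta[\theta_m,e_l](X^i)dW^i$ are ordinary It\^o integrals. By Lemmas \ref{zetalemma}(b) and \ref{transfer}(a),
$$
\bE\sum_lG_l^2\le C\theta_m^{-d/2}/N\le C\e^2 .
$$
As $|\phi|_{\mathbb H}\le C$, this term also contributes at most $C\e$. Using \eqref{choice}, Proposition \ref{Dbsde} and $\Psi(\varrho)\le\Psi(\rho^m)+\Lambda_*$, we arrive at
\begin{equation}\label{almost}
\bE\,\Psi(\varrho)\le J^N(\bu)+C\e-\bE\av\int_0^TZ^m_s(X^i)\,dW^i_s .
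\end{equation}

Write $Z^m=Z^0+\sum_{j=1}^m(Z^j-Z^{j-1})$. The integral of $Z^0$ is centred, by \eqref{apriori} and Lemma \ref{transfer}(a). Fix $1\le j\le m$, let $\Delta Z:=Z^j-Z^{j-1}$, and put
$$
M^i:=\int_0^T\Delta Z_s(X^i)\,dW^i_s,\qquad S^i:=\Big(\int_0^T|\Delta Z_s(X^i)|^2ds\Big)^{1/2},\qquad A^i:=|M^i|+S^i .
$$
In view of \eqref{label} and \eqref{almost}, it remains to prove that
\begin{equation}\label{link}
-\bE\av M^i\le C(n_j/N)^{3/7}[\Lambda_j]_{28}.
\end{equation}

\medskip\noindent\emph{Step 4. The size of an increment.} We show that
\begin{equation}\label{envelope}
\bE\av(A^i)^{7/4}\le C[\Lambda_j]_{28}^{7/4}.
\end{equation}
Fix the value of $\bX'$. This fixes $\rho^j$, $\rho^{j-1}$, $\phi$ and $\Lambda_j$. By Lemma \ref{zetalemma}(b) and \eqref{scales},
$$
E_\Gamma\big(|\gamma^j|^2+|\gamma^{j-1}|^2\big)\preceq Cr_j^2 .
$$
Then \eqref{apriori} gives $E_\Gamma|Z^j+\zeta^j|^2\preceq C$. Let $\kappa\preceq Cr_j^2$ be the process of Lemma \ref{zetalemma}(a) for $\theta=\theta_{j-1}$ and $\theta'=\theta_j$, and put
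$$
k:=\Lambda_j^2(1+|Z^j+\zeta^j|^2)+\kappa+|\gamma^j|^2+|\gamma^{j-1}|^2 .
$$
Thus $E_\Gamma k\preceq C\Lambda_j^2$. By \eqref{Hlip} and the Cauchy--Schwarz inequality, the process $\chi$ associated with the levels $j$ and $j-1$ satisfies $(\int_t^T|\chi_s|ds)^2\le C\int_t^Tk_sds$. Hence \eqref{stab} gives
$$
E_\Gamma|\Delta Z|^2\preceq C\Lambda_j^2,\qquad E_\Gamma|Y^j_0-Y^{j-1}_0|^2\le C\Lambda_j^2 .
$$
Subtracting the two BSDEs and using $|\beta^i|\le K^2$, we obtain the pathwise bound
$$
|M^i|\le K\Lambda_j+|Y^j_0-Y^{j-1}_0|+\int_0^T|\chi_s(X^i)|\,ds+CS^i .
$$
Therefore $E_\Gamma(A^i)^2\le C\int_0^T\tilde k_s(X^i)ds$, where $\tilde k:=E_\Gamma(k+|\Delta Z|^2)\preceq C\Lambda_j^2$; here we used $k\ge\Lambda_j^2$. The process $\tilde k$ has $\bX'$ as its only parameter. Jensen's inequality for $E_\Gamma$ and Lemma \ref{transfer}(b) now give \eqref{envelope}.

\medskip\noindent\emph{Step 5. The information in an increment.} Let $\Phi$ be the list of those $\phi^l$ for which $l\in\{j-1,j\}$ and $1\le l\le m-1$. The process $\Delta Z$ is determined by
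$$
\Theta:=(X^1,\dots,X^{n_j},\Phi).
$$
Indeed, level $0$ has no parameter, and $\phi^m=\phi$ is a function of $\bX'$.

Let $\mathbb Q$ be the law of $(\bX,\Phi)$. Let $\mathbb Q^0$ be the law under which $\bX$ is distributed according to $\bQ^{\{1,\dots,n_j\}}$, and each $\phi^l$ in $\Phi$ is replaced by the independent noise $n_l^{-1/2}\Gamma_l$. Shifting $n_l^{-1/2}\Gamma_l$ by $\phi$ has entropy $n_l|\phi|_{\mathbb H}^2/2$. By the chain rule and Lemma \ref{change}(b),
\begin{equation}\label{info}
\Ent(\mathbb Q|\mathbb Q^0)\le Cn_j+\tfrac12(n_{j-1}+n_j)\,\bE|\phi|^2_{\mathbb H}\le Cn_j .
\end{equation}
Under $\mathbb Q^0$ and given $\Theta$, the $W^i$, $i\in I$, are independent Brownian motions, and the integrands of the $M^i$ are adapted. So the $M^i$ are terminal values of orthogonal continuous local martingales, with brackets $(S^i)^2$. For $\vartheta>0$ it follows that
\begin{equation}\label{product}
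E_{\mathbb Q^0}\prod_{i\in I}\frac{1+\exp(-2\vartheta M^i-2\vartheta^2(S^i)^2)}2\le1,
\end{equation}
because expanding the product gives an average of stochastic exponentials.

The logarithm of the $i$-th factor is at least $-\vartheta M^i-(\vartheta A^i)^{7/4}$. If $\vartheta S^i\le1$, this holds because the logarithm is at least $-\vartheta M^i-(\vartheta S^i)^2$, by concavity. If $\vartheta S^i>1$, the logarithm is at least $-\log2$, while
$$
-\vartheta M^i-(\vartheta A^i)^{7/4}\le\vartheta|M^i|-\vartheta A^i=-\vartheta S^i<-1 .
$$
Combining \eqref{entropy} with \eqref{envelope}, \eqref{info} and \eqref{product}, we get
$$
-\vartheta\,\bE\sum_{i\in I}M^i\le Cn_j+CN\big(\vartheta[\Lambda_j]_{28}\big)^{7/4}.
$$
The choice $\vartheta[\Lambda_j]_{28}=(n_j/N)^{4/7}$ gives \eqref{link}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
By boundedness we may assume $N\ge2$. Part (ii) follows from (i) and Proposition \ref{hard}, since $\Psi\ge\bar V^N$.

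For (iii), the covering argument of Step 2 gives a countably valued Borel function $\hat u$ of $\varrho$ with $\bar J^N(\hat u)+\|\rho^{\hat u}-\varrho\|_\lambda\le\Psi(\varrho)+\e$. By Proposition \ref{hard} and (ii),
$$
\bE\big[\bar J^N(\hat u)-\bar V^N\big]+\bE\|\rho^{\hat u}-\varrho\|_\lambda\le\eta+C\e .
$$
Both terms on the left are nonnegative. It remains to note that $\bar F$ is $1$-Lipschitz, and that $\bE|F(\mu^N_t)-\bar F(\varrho_t)|\le C\e$ by Proposition \ref{local}(b).
\end{proof}

\subsection{Optimality of the rate}
In the following example, the planner gains by cancelling the sampling fluctuations at the spatial scale $N^{-1/(d+2)}$.

\begin{theorem}[Sharpness]\label{sharp}
Let $d\ge1$, $T=1$ and $\sigma=\mathrm{Id}$. Let $U$ be the closed unit ball of $\R^d$, $f(t,w,\mu,a)=a$ and $h=0$. There is $c=c(d)>0$ such that, for every large $N$, some Borel $1$-Lipschitz terminal cost $g:\M_N\to[0,1]$ satisfies
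$$
V^N+cN^{-1/(d+2)}\le\inf_{u^1,\dots,u^N\in\U}J^N\big(u^1(X^1),\dots,u^N(X^N)\big)\le\bar V^N .
$$
\end{theorem}

\begin{proof}
The second inequality holds because the drift has no interaction, so that $\bar J^N(u)=J^N(u^\otimes)$.

Fix a nonzero, even, smooth function $\psi$ with compact support in $(-\frac12,\frac12)^d$, such that $|\psi|\le1$ and $\int\psi=0$. Let $\eta\in(0,1)$, to be chosen in terms of $d$. For large $N$, choose $r$ with $1/r$ an integer and
$$
\tfrac12\eta^{5/4}r\le\varsigma:=(Nr^d)^{-1/2}\le2\eta^{5/4}r .
$$
For fixed $\eta$, both $r$ and $\varsigma$ are of order $N^{-1/(d+2)}$. Divide $[0,1]^d$ into $r^{-d}$ cubes with centres $y_k$, and set
$$
\psi_k(y):=\psi\Big(\frac{y-y_k}r\Big),\qquad g(\mu):=\sum_k|\mu(\psi_k)| .
$$
The $\psi_k$ have disjoint supports, so $g$ is $1$-Lipschitz with values in $[0,1]$. The constants below do not depend on $\eta$, and $N$ is large in terms of $\eta$.

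\medskip\noindent\emph{Agents that observe only their own paths.} Let $u\in\U$, and condition the Brownian motion $W$ on $W_1=y$. Its drift becomes $(y-W_s)/(1-s)$, whose expected modulus has time integral at most $|y|+2\sqrt d$. By Jensen's inequality,
$$
E\Big[\mathcal E_1\Big(\int_0^\cdot u\,dW\Big)\Big|W_1=y\Big]\ge\exp\big(-|y|-2\sqrt d-\tfrac12\big).
$$
Hence the positions $X^i_1$ are independent, with densities at least $c$ on $[0,1]^d$. Since $\int\psi_k=0$, the sum $G:=\sum_i\psi_k(X^i_1)$ has variance $v\ge cNr^d\ge1$. Its fourth central moment is at most $3v^2+4v\le7v^2$. By H\"older's inequality, $\bE|G|\ge\frac12\bE|G-\bE G|\ge\frac12\sqrt{v/7}$. Summing over $k$, we find that the cost is at least $c\varsigma$.

\medskip\noindent\emph{A centralized control.} Let $\theta:=\eta r^2$ and $\tau:=1-\theta$. Put
$$
z_k:=\mu^N_\tau(\psi_k),\qquad\hat z_k:=z_k1_{\{|z_k|\le c_0\theta r^{d-1}\}},\qquad I_k:=E|\nabla\psi_k(W_\tau)|^2 .
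$$
Then $I_k$ is comparable to $r^{d-2}$. Use the control $0$ up to time $\tau$, and afterwards the constant control
$$
u^i:=-\sum_k\frac{\hat z_k}{\theta I_k}\nabla\psi_k(X^i_\tau).
$$
For $c_0=c_0(d)$ small, $|u^i|\le1$. We have $X^i_\tau=W^i_\tau$ and $X^i_1=W^i_1+\theta u^i$. By Taylor's formula and the disjointness of the supports,
$$
\sum_k\big|\psi_k(X^i_1)-\psi_k(W^i_1)-\theta u^i\cdot\nabla\psi_k(W^i_\tau)\big|\le C\theta r^{-2}\big(|W^i_1-W^i_\tau|+\theta\big).
$$
The right side has mean at most $C\eta^{3/2}r\le C\eta^{1/4}\varsigma$. With $z'_k:=\frac1N\sum_i\psi_k(W^i_1)$, we deduce that
$$
J^N(\bu)\le C\eta^{1/4}\varsigma+\sum_k\bE\Big[|z'_k-z_k|+|z_k-\hat z_k|+|z_k|\,\Big|1-\frac{\mu^N_\tau(|\nabla\psi_k|^2)}{I_k}\Big|\Big].
$$
Since $\psi$ is even with integral zero, $|E\psi_k(W_t)|\le Cr^{d+2}$ for $\frac12\le t\le1$. Also, $E|\psi_k(W_1)-\psi_k(W_\tau)|^2\le C\theta\int|\nabla\psi_k|^2\le C\eta r^d$. By independence,
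$$
\bE z_k^2\le Cr^{2d}\varsigma^2,\qquad\bE|z'_k-z_k|\le Cr^d(\sqrt\eta\,\varsigma+r^2),\qquad\bE\Big|1-\frac{\mu^N_\tau(|\nabla\psi_k|^2)}{I_k}\Big|^2\le C\varsigma^2 .
$$
Finally, $\bE|z_k-\hat z_k|\le\bE z_k^2/(c_0\theta r^{d-1})\le Cr^d\eta^{1/4}\varsigma$. Altogether,
$$
J^N(\bu)\le C(\eta^{1/4}\varsigma+r^2+\varsigma^2).
$$
For $\eta$ small and $N$ large, this is less than half of the lower bound $c\varsigma$ found above.
\end{proof}

It is observed in \cite[Remark 3.2]{DH} that \eqref{intro-sde} remains well posed when the law of $x_t$ is replaced by the law of another adapted functional of the path. Theorem \ref{main} does not survive this change, already for the functional $(x_{t\wedge1},x_t)$.

\begin{proposition}\label{fail}
Let $d=1$, $T=2$, $\sigma=1$, $U=[-1,1]$, $f=a1_{\{t>1\}}$ and $h=0$. For each $N$ there is a terminal cost, bounded by $1$ and $1$-Lipschitz in total variation in the empirical measure of the pairs $(X^i_1,X^i_2)$, such that $\bar V^N\ge0$ and $\limsup_NV^N<0$. Here $\bar V^N$ is defined by averaging over $N$ i.i.d.\ pairs.
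\end{proposition}

\begin{proof}
Divide $\R$ into $N$ intervals $I_k$ of standard Gaussian mass $1/N$, and let $s(w):=\sgn(w_2-w_1)$. Call $\{i,j\}$ a couple if some $I_k$ contains $X^i_1$, $X^j_1$ and no other $X^l_1$. Let $g$ be $1/N$ times the sum of $s(X^i)s(X^j)$ over all couples. Moving one agent changes $g$ by at most $2/N$.

Put $q_N:=\binom N2N^{-2}(1-\frac1N)^{N-2}$, so that $q_N\to1/(2e)$. For every $u\in\U$,
$$
\bar J^N(u)=\frac{q_N}N\sum_kE^u[s(x)\,|\,x_1\in I_k]^2\ge0 .
$$
The planner can give the controls $+1$ and $-1$ to the two members of each couple. The resulting cost is $-q_N(E\sgn(1+W_1))^2$.
\end{proof}

\subsection{The large population limit}
In this subsection $\sigma$, $U$ and $K$ are fixed, and (A1), (A2), (B1) hold. We call $(f,h,g)$ \emph{mean-field data} if they satisfy (B2) and (B3) with $\D$ in place of $\M_N$. Their cost $J(u)$ is defined in the same way as $\bar J^N(u)$, with $(f,h,g)$ in place of $(\bar f,\bar h,\bar g)$.

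\begin{theorem}[Characterization of the limits]\label{limit}
\begin{itemize}
\item[(i)] For each $N$, let $(f_N,h_N,g_N)$ satisfy (B2) and (B3), and suppose that $(\bar f_N,\bar h_N,\bar g_N)$ converges pointwise to $(f,h,g)$. Then $(f,h,g)$ are mean-field data, and
$$
V^N\to\inf_{u\in\U}J(u),\qquad\sup_{u\in\U}|J^N(u^\otimes)-J(u)|\to0 .
$$
\item[(ii)] All mean-field data arise as in (i).
\item[(iii)] Let $F_N:\M_N\to[-K,K]^n$ be Borel and $K$-Lipschitz, with $n$ fixed. Suppose that the data satisfy (B2) and (B3) and have the form $\varphi(t,w,F_N(\mu),a)$, where $\varphi$ does not depend on $N$ and is uniformly Lipschitz in its third argument. Then the convergence required in (i) holds along a subsequence.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Conditions (B2) and (B3) pass to pointwise limits. For a flow $\rho$, let
$$
\Delta_N(\rho):=E\Big[\int_0^T\sup_{a\in U}\big(|\bar f_N-f|+|\bar h_N-h|\big)(t,x,\rho_t,a)\,dt+|\bar g_N-g|(x,\rho_T)\Big].
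$$
By (B3), the compactness of $U$ and dominated convergence, $\Delta_N(\rho)\to0$. The functions $\Delta_N$ are uniformly Lipschitz. By Lemma \ref{compact}, $\Delta_N^*:=\sup_{\mathcal R}\Delta_N\to0$.

Fix $u\in\U$, and let $D_t$ be the total variation distance on $\F_t$ between the laws controlled by $u$ in the averaged problem and in the limit problem. Their densities are bounded in $L^2(P)$. The inequalities of Pinsker and Cauchy--Schwarz give $D_t^2\le C(\Delta^*_N)^{1/2}+C\int_0^tD_s^2ds$. Consequently,
\begin{equation}\label{uniform}
\sup_{u\in\U}|\bar J^N(u)-J(u)|\le C(\Delta^*_N)^{1/4}\to0 .
\end{equation}
Now apply Theorem \ref{main}.

(ii) Let $\Pi_N\mu\in\D$ be the histogram of $\mu$ on a grid of cubes of side $l_N$, where $l_N\to0$ and $Nl_N^d\to\infty$. The map $\Pi_N$ contracts total variation, so $\varphi_N(t,w,\mu,a):=\varphi(t,w,\Pi_N\mu,a)$ satisfies (B2) and (B3). For $\rho\in\D$, $R\ge1$ and large $N$, computing the variance in each cube gives
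$$
\int\|\Pi_N\mu_\by-\rho\|\,\rho^{\otimes N}(d\by)\le\|\Pi_N\rho-\rho\|+2\rho(\{|y|>R\})+C\Big(\frac{R^d}{Nl_N^d}\Big)^{1/2}.
$$
Letting $N\to\infty$ and then $R\to\infty$ shows that $\bar\varphi_N\to\varphi$.

(iii) The functions $\bar F_N$ are uniformly bounded and uniformly Lipschitz on the separable space $\D$. A subsequence therefore converges pointwise. By \eqref{mcd}, the average of $\varphi(t,w,F_N(\cdot),a)$ differs from $\varphi(t,w,\bar F_N(\rho),a)$ by $O(N^{-1/2})$.
\end{proof}

\begin{remark}
For the covered volume \eqref{cover}, let $B_N(y)$ be the ball of volume $1/N$ centred at $y$. Since $N\rho(B_N(\cdot))\to\rho$ in $L^1$,
$$
\bar F_N(\rho)=\int\Big(1-\big(1-\rho(B_N(y))\big)^N\Big)dy\longrightarrow\int\big(1-e^{-\rho(y)}\big)\,dy .
$$
The limit is Lipschitz in total variation and is not weakly continuous. Theorem \ref{limit} identifies the limit problem when the covered volume enters the drift as well as the costs.
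\end{remark}

\section{The zero-sum game problem}\label{zerosum}

We now let two players act on every agent. The first chooses actions in $U$ and minimizes. The second chooses actions in a compact metric space $V$ and maximizes. We assume the following.
\begin{itemize}
\item[(C1)] Both $U$ and $V$ satisfy (B1).
\item[(C2)] $f,h,g$ satisfy (B2) and (B3) with $U$ replaced by $U\times V$, endowed with the sum of the two metrics.
\end{itemize}
Let $\V$ be the analogue of $\U$ for $V$. The payoffs $J^N(\bu,\bv)$ for centralized controls, and $\bar J^N(u,v)$ for $(u,v)\in\U\times\V$, are defined as in Section \ref{control}. The latter is the payoff of the game in \cite[Section 5]{DH}, for the averaged data. For $(u,v)\in\U\times\V$, consider the duality gaps
\begin{align*}
\bar G^N(u,v)&:=\sup_{v'\in\V}\bar J^N(u,v')-\inf_{u'\in\U}\bar J^N(u',v),\\
G^N(u,v)&:=\sup_\bv J^N(u^\otimes,\bv)-\inf_\bu J^N(\bu,v^\otimes).
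\end{align*}
The pair $(u,v)$ is a saddle-point of the averaged game if and only if $\bar G^N(u,v)=0$. The number $G^N(u,v)$ bounds what either player can gain in the particle system by deviating from $(u^\otimes,v^\otimes)$ with full information.

\begin{theorem}[Approximation of the game]\label{game}
Assume (A1), (A2), (C1) and (C2), and let $\e=N^{-1/(d+2)}$. Then
\begin{equation}\label{gap}
|G^N(u,v)-\bar G^N(u,v)|\le C\e,\qquad(u,v)\in\U\times\V,
\end{equation}
and
\begin{equation}\label{values}
\sup_{v}\inf_{u}\bar J^N-C\e\le\sup_\bv\inf_\bu J^N\le\inf_\bu\sup_\bv J^N\le\inf_{u}\sup_{v}\bar J^N+C\e .
\end{equation}
Suppose in addition that $\sigma,U,V,K$ are fixed and that the averaged data converge pointwise as $N\to\infty$. Then $(u,v)$ is a saddle-point of the limit game if and only if $G^N(u,v)\to0$. If the limit game has a value, then the upper and lower values of the $N$-agent game converge to it.
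\end{theorem}

\begin{proof}
Fix $u\in\U$. The functions $(t,w,\mu,a)\mapsto\varphi(t,w,\mu,u_t(w),a)$, for $\varphi\in\{f,-h,-g\}$, satisfy (B2) and (B3) with action set $V$ and the same constant $K$. This uses the fact that no regularity in $w$ is required. Substituting $u_t(w)$ commutes with averaging, so Theorem \ref{main}(ii) gives
$$
\Big|\sup_\bv J^N(u^\otimes,\bv)-\sup_{v\in\V}\bar J^N(u,v)\Big|\le C\e ,
$$
with $C$ independent of $u$. In the same way, for every $v\in\V$,
$$
\Big|\inf_\bu J^N(\bu,v^\otimes)-\inf_{u\in\U}\bar J^N(u,v)\Big|\le C\e .
$$
These two estimates imply \eqref{gap} and \eqref{values}. The remaining claims follow from \eqref{uniform}, whose proof applies to the compact action set $U\times V$.
\end{proof}

Taking $V$ to be a single point in Theorem \ref{sharp} shows that the rate in \eqref{gap} and in the first inequality of \eqref{values} cannot be improved.

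\medskip
\noindent\textbf{Final remark.} Theorem \ref{game} does not use Isaacs' condition, and it does not assert that a saddle-point exists. The bounds on $f$, $\sigma$ and $\sigma^{-1}$ are used throughout. Drifts of linear growth, which \cite{DH} allows, and unbounded action sets are not covered by our results.

\end{document}
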